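# Worst-Case Amplification of Voltage Violations under Monotone Control on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone local policies are used in learning-based voltage control because they carry a stability certificate. The certificate does not say how large a violation can become before it is removed. We study this question on the linearized model of an $n$-bus radial feeder, in continuous time and without reactive power limits. For fixed monotone policies, the worst-case ratio of peak to initial violation is $2^{n^{1+o(1)}}$. It is at least $4^{\lfloor (n-2)/5\rfloor}$, and at most $2^{O(n\log^2 n)}$ for all reactances and policy slopes. For fixed linear policies without deadband the worst case is $\Theta(n^{1/4})$, but switching among them during a transient raises it to at least $2^{2^{n-5}}$ for $n\ge5$. These extremes use widely spread gains and reactances. On a line with equal reactances, the worst case is still $\Omega(n^{1/3})$ for fixed monotone policies, against $O(\sqrt{\log n})$ for fixed linear ones.

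## I. Introduction

Reinforcement learning (RL) can tune nonlinear inverter controllers for transient performance, but a learned controller needs guarantees before it is deployed. Shi, Qu, Low, Anandkumar and Wierman [1] gave a simple one. If each bus changes its reactive power at a rate that is a suitable decreasing function of its own voltage, then all voltages converge to the acceptable band. The condition involves no network parameters and can be built into a neural network.

Equipment and protection also respond to the largest voltage excursion along the way. A bus that corrects its own voltage moves the voltages of other buses, which then react in turn. A small violation at one bus could therefore cause a larger one elsewhere, even while a Lyapunov function decreases. This paper asks:

*By how much can a policy certified by monotonicity amplify a voltage violation?*

**Contributions.** We show that a fixed monotone policy bounds the whole transient in terms of the initial violation and the number of buses alone (Theorem 1). Like the certificate in [1], this needs no knowledge of reactances or slopes. The bound is roughly exponential, and its exponent is sharp up to a factor $O(\log^2 n)$ (Theorem 2). For small violations, exponential amplification already occurs under the usual linear policy with deadband, if the gains are unequal.

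Two further results locate the cause. Fixed linear policies without deadband obey a sharp fourth-root law in the feeder depth (Theorem 3). Switching among these same policies can give doubly exponential amplification at depth three (Theorem 4).

*Table I. Supremum of peak violation divided by initial violation, with $n\ge 5$ buses.*

| Policy | All radial feeders | Line with equal reactances |
|---|---|---|
| Fixed linear, no deadband | $\Theta(n^{1/4})$ | $O(\sqrt{\log n})$ |
| Fixed monotone | between $4^{\lfloor (n-2)/5\rfloor}$ and $2^{O(n\log^2n)}$ | between $n^{1/3}/6$ and $2n$ |
| Switched linear | at least $2^{2^{n-5}}$ | at most $2n$ |

**Related Work.** Our results draw on voltage control, convex analysis and circuit theory.

*Stable Policy Learning for Voltage Control.* Monotone policies have also been studied in discrete time [2], [3], with steady-state objectives [4], and with communication [5]. Contraction estimates for gains updated online appear in [6]. Such Lyapunov and contraction arguments yield peak bounds whose constants depend on the network or the policy (see Section II-C). We know of no earlier peak bound that is uniform over both, and no exponential lower bound.

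*Lengths of Gradient Curves.* Manselli and Pucci [7] bounded the length of a convex gradient curve by its diameter times a constant depending on dimension; see also [8], [9]. Our Lemma 1 adapts their cone argument to a moving objective, using the catching-up construction of Moreau [10]. These length bounds hold in the metric of the flow, which here depends on the reactances. Removing that dependence is our main technical step.

*Inverse Generators and Charge Pumps.* The Bessel representation used in Theorem 3, and the associated exponent $1/4$ for growth in time, come from the inverse generator problem [11]. Factoring passage times into mixtures of exponentials is classical for birth–death chains [12]. Our lower-bound constructions borrow from voltage multipliers the idea of charging capacitors and then stacking them [13].

## II. Preliminaries

Throughout, $\log$ has base 2, and $C$ denotes absolute constants that may change from line to line.

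### A. Branch Flow Model

A feeder is a tree on buses $0,1,\dots,n$, rooted at the substation $0$. Line $e$ has reactance $x_e>0$. Let $P_i$ be the set of lines between $0$ and $i$, and let $h=\max_i|P_i|$ be the depth. The Simplified DistFlow model used in [1] is
$$v=Xq+v^{env},\qquad X_{ij}=2\sum_{e\in P_i\cap P_j}x_e .$$
Put $c_e=1/(2x_e)$. For $z\in\mathbb R^n$, set $z_0=0$ and $w_e=z_j-z_i$, where $e$ joins $i$ to its child $j$. Then $z_i=\sum_{e\in P_i}w_e$, and we define the energy norm by
$$\|z\|_E^2=z^\top X^{-1}z=\sum_e c_ew_e^2 .$$

### B. Problem Formulation

With $v^{env}$ constant and $\dot q_i=g_i(v_i)$, the closed loop is
$$\dot v=Xg(v).\tag{1}$$
Bus $i$ has an acceptable band $[\underline v_i,\bar v_i]$, which may be a single point.

A policy is *monotone* if each $g_i$ is locally Lipschitz, nonincreasing, and zero on its band. This covers the policies of [1], and also buses without a controller. A policy is *linear* if the bands are points and $g_i(v_i)=-k_i(v_i-\bar v_i)$ with $k_i>0$.

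**Definition 1 (Amplification).** The violation is $d(v)=\max_i\operatorname{dist}(v_i,[\underline v_i,\bar v_i])$. The amplification of a trajectory with $d(v(0))>0$ is $\sup_{t\ge0}d(v(t))/d(v(0))$.

We normalize as follows. Let $\delta=d(v(0))$, let $\theta_i$ be the point of band $i$ nearest to $v_i(0)$, and put
$$z=(v-\theta)/\delta,\qquad \phi_i(z_i)=-g_i(\theta_i+\delta z_i)/\delta .$$
Then $\|z(0)\|_\infty=1$, each $\phi_i$ is nondecreasing, and $\phi_i(0)=0$. Equation (1) becomes $X^{-1}\dot z=-\phi(z)$, or equivalently
$$c_e\dot w_e=-\frac{\partial F}{\partial w_e},\qquad F(w)=\sum_i\int_0^{z_i}\phi_i(s)\,ds.\tag{2}$$
The function $F$ is convex.

### C. Existing Approach: The Energy Bound

**Proposition 1.** Under a monotone policy, or finitely many applied in succession,
$$\|z(t)\|_\infty\le\kappa:=2\Big(\max_iX_{ii}\sum_ec_e\Big)^{1/2}.$$
In particular, the amplification is at most $\kappa$.

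*Proof.* We have $\frac{d}{dt}\|z\|_E^2=-2z^\top\phi(z)\le0$. Also $z_i^2\le X_{ii}\|z\|_E^2$ and $\|z\|_E^2\le4\|z\|_\infty^2\sum_ec_e$. ∎

On a line with equal reactances, $\kappa=2n$. Over all reactances, $\kappa$ is unbounded even for $n=2$.

## III. Main Results

### A. Key Idea: A Fixed Monotone Policy Bounds the Transient

**Theorem 1.** For every feeder with $n\ge2$, every fixed monotone policy, and every initial state,
$$\int_0^\infty|\dot v_i(t)|\,dt\le 2^{Cn\log^2n}\,d(v(0))\qquad\text{for all }i.$$
In particular, the amplification is at most $2^{O(n\log^2n)}$.

Classical length bounds for (2) control $\sqrt{c_e}\,w_e$, which says little about lines with small $c_e$. We therefore sort the lines by $c_e$ and consider a window of consecutive ones. Lines with larger $c_e$ act on the window like moving voltage sources. Lines with smaller $c_e$ act like current sources.

Monotonicity lets us bound both effects independently of the slopes of the policy. Each window then follows a perturbed convex gradient flow, which gives one inequality per window. A combinatorial argument combines these inequalities without any assumption on reactance ratios. The proof is in Appendix-A.

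### B. Monotone Policies Can Amplify Exponentially

Let $\psi$ be a monotone policy with each $\psi_i$ nonzero outside its band. A *rescaling* of $\psi$ multiplies $\psi_i$ by $k_i^+>0$ above the band and by $k_i^->0$ below it.

**Theorem 2.** Fix $n\ge2$, any bands, any such $\psi$, and any $\delta>0$. Consider either

(a) any $A<4^{\lfloor(n-2)/5\rfloor}$, with a suitable line feeder depending only on $n$ and $A$; or

(b) $A=n^{1/3}/6$, with the line of equal reactances.

Then some rescaling of $\psi$ has amplification greater than $A$, from a state in which bus 1 is violated by $\delta$ and all other buses are in their bands. If every band has width at least $\kappa\delta$, one can take $k_i^+=k_i^-$.

For bands of positive width, rescaling preserves the hypotheses of [1, Theorem 1], so these examples can be taken among the policies certified there.

In the construction, groups of buses start alternately at the upper and lower edges of their bands. Within a group, the buses respond from the far end toward the substation. Each correction shifts the buses that have already responded, and those buses do not resist. The corrections therefore add up and present a larger violation to the next group. The proof is in Appendix-B.

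### C. Linear Policies, Fixed and Switched

**Theorem 3.** On a feeder of depth $h$, every fixed linear policy has amplification at most
$$C\min\{h^{1/4},\sqrt{\log\kappa}\}.$$
For every $h$, some line with $h$ buses, linear policy and initial state have amplification at least $h^{1/4}/C$.

Theorem 2 also applies when $\psi$ is linear. Thus allowing different slopes on the two sides of the set point changes the worst case from $\Theta(n^{1/4})$ to $2^{n^{1+o(1)}}$.

**Theorem 4.** Let $n\ge5$ and $A<2^{2^{n-5}}$. There are a feeder of depth three, an initial state, and finitely many linear policies which, applied in succession, give amplification greater than $A$.

All these policies decrease the same energy. Theorem 1 therefore depends on holding the policy fixed during the transient, and does not extend to arbitrary online updates. The proofs are in Appendix-C and Appendix-D.

## IV. Case Study

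We work through the construction of Theorem 2 on a seven-bus line with reactances proportional to $1,1,1,2,4,8,16$. Bus 1 starts $\delta$ above its band, buses 2–6 start at their lower edges, and bus 7 starts at its upper edge. The gains decrease in the order $1,6,5,4,3,2,7$.

*Table II. Exact values of $z$ after each bus responds, in the limit of widely separated gains.*

| Responding bus | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ | $z_7$ |
|---|---|---|---|---|---|---|---|
| start | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| 1 | 0 | −1 | −1 | −1 | −1 | −1 | −1 |
| 6 | 0 | −15/16 | −7/8 | −3/4 | −1/2 | 0 | 0 |
| 5 | 0 | −7/8 | −3/4 | −1/2 | 0 | 1/2 | 1/2 |
| 4 | 0 | −3/4 | −1/2 | 0 | 1/2 | 1 | 1 |
| 3 | 0 | −1/2 | 0 | 1/2 | 1 | 3/2 | 3/2 |
| 2 | 0 | 0 | 1/2 | 1 | 3/2 | 2 | 2 |

Bus 7 starts within its limits and reaches a violation of $2\delta$. On a 56-bus line with equal reactances, formula (6) below with $p=1$ and $b_2=56$ gives $\sum_{l=2}^{54}1/l>3.5$. These gains and initial states are adversarial, and we make no claim about typical trained policies.

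## V. Conclusion

On linearized radial feeders, a fixed monotone policy gives a transient guarantee that is independent of the network parameters. The best such guarantee has size $2^{n^{1+o(1)}}$, so a small peak requires design constraints beyond monotonicity. We leave open whether the factor $\log^2n$ can be removed, whether a bound in terms of depth alone holds, and the exact growth rate on the uniform line.

## Appendix-A: Proof of Theorem 1

We first bound the length of a perturbed gradient curve. Here $|\cdot|$ is the Euclidean norm.

**Lemma 1.** Let $G_t:\mathbb R^m\to\mathbb R$, $0\le t\le T$, be convex and differentiable with minimum $0$, and jointly continuous. Put $S_\lambda(t)=\{G_t\le\lambda\}$. Let $\sigma$ be $C^1$ and nondecreasing, and write $\sigma_{t,s}=\sigma(s)-\sigma(t)$. Suppose that $S_\lambda(t)$ and $S_\lambda(s)$ are within Hausdorff distance $\sigma_{t,s}$ for all $\lambda\ge0$ and $t\le s$. If a $C^1$ curve $\xi$ satisfies $|\dot\xi+\nabla G_t(\xi)|\le\dot\sigma$, then
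$$\int_0^T|\dot\xi|\,dt\le(Cm)^m(d_0+\sigma_{0,T}),\qquad d_0=\operatorname{dist}(\xi(0),S_0(0)).$$

*Proof.* Through any point of $S_\lambda(t^*)$ there is a path $y(t)\in S_\lambda(t)$ with $|y(s)-y(t)|\le\sigma_{t,s}$. To obtain it, project successively onto these sets along finer time grids, in both directions from $t^*$, and take a limit by Arzelà–Ascoli. Wherever $G_t(\xi(t))\ge\lambda$, convexity gives $\langle\nabla G_t(\xi),\xi-y\rangle\ge0$, so almost everywhere on such an interval
$$\tfrac{d}{dt}|\xi-y|\le2\dot\sigma.\tag{3}$$
Taking $\lambda=0$ shows that the curve has diameter at most $2d_0+6\sigma_{0,T}$.

*Angles between chords.* Fix $t<s_1\le s_2$ and put $A_l=\xi(s_l)-\xi(t)$. Let $\lambda$ be the minimum of $G_\tau(\xi(\tau))$ on $[t,s_2]$, attained at $t^*$. Choose $y$ with $y(t^*)=\xi(t^*)$, and put $B_2=y(t)-\xi(t)$. By (3),
$$|A_2-B_2|\le3\sigma_{t,s_2},\qquad|A_1-B_2|\le|B_2|+3\sigma_{t,s_1}.$$
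So some $B_1$ satisfies $|A_1-B_1|\le3\sigma_{t,s_1}$ and $|B_1-B_2|\le|B_2|$. The latter implies $\langle B_1,B_2\rangle\ge0$.

Let $\epsilon=1/(28m)$. For $s>t$, call the chord $A=\xi(s)-\xi(t)$ *long* if $\sigma_{t,s}<\epsilon|A|$. By the preceding estimates, the unit directions of two long chords from $t$ have inner product at least $-6\epsilon-9\epsilon^2\ge-1/(4m)$. By Carathéodory's theorem, every point in the closed convex hull of these directions has squared norm at least
$$\frac1{m+1}-\frac1{4m}\ge\frac1{4m}.$$
Normalizing the point of least norm gives a unit vector whose inner product with each direction is at least $1/(2\sqrt m)$. If there are no long chords, any unit vector will do.

*Summing over directions.* Let $\alpha=1/(4\sqrt m)$, and let $N$ be an $\alpha$-net of the unit sphere with $|N|\le(9\sqrt m)^m$. For $u\in N$, put $f_u=\langle u,\xi\rangle+2\sigma/\epsilon$. For each $t$, some $u\in N$ satisfies
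$$f_u(s)-f_u(t)\ge\alpha|\xi(s)-\xi(t)|\qquad\text{for all }s\ge t.$$
For long chords this follows from the previous paragraph. For the others it follows from $\sigma_{t,s}/\epsilon\ge|A|$.

The function $\underline f_u(t)=\min_{[t,T]}f_u$ is Lipschitz, nondecreasing and at most $f_u$. For the $u$ chosen at time $t$, it touches $f_u$ at $t$, so their derivatives agree at almost every such time. Hence $\alpha|\dot\xi|\le\sum_u\underline f_u'$ almost everywhere. Integrating gives
$$\int_0^T|\dot\xi|\,dt\le\frac{|N|}{\alpha}\big(2d_0+(6+56m)\sigma_{0,T}\big).\qquad∎$$

Return to (2), and fix $T<\infty$. We may assume that each $\phi_k$ is strictly increasing and onto: add $\eta z_k$ to it, and let $\eta\downarrow0$ at the end, using convergence of the solutions in $C^1[0,T]$. Number the lines so that $c_1\ge\dots\ge c_n$, and put $\ell_e=\int_0^T|\dot w_e|\,dt$.

**Lemma 2.** Let $B=Cn^3$ with $C$ large enough. For $0\le i<e\le j\le n$,
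$$\sqrt{c_e}\,\ell_e\le B^{j-i}\max\Big\{\sqrt{c_{i+1}}\max(1,\ell_1,\dots,\ell_i),\ c_j^{-1/2}\max_{f>j}c_f\ell_f\Big\},$$
where an empty maximum is $0$.

*Proof.* Write $w=(a,\omega,b)$, with blocks indexed by $[1,i]$, $(i,j]$ and $(j,n]$. Define
$$G_a(\omega)=\min_bF(a,\omega,b)-\min_{\omega',b}F(a,\omega',b).$$
The function $F$ is strictly convex, coercive and $C^1$. Thus $G$ is jointly continuous and convex in $\omega$, and $\nabla G_a(\omega)=\nabla_\omega F(a,\omega,b^*)$ at the minimizer $b^*$.

**Claim 1:** $\|\nabla_\omega F(a,\omega,b)-\nabla G_a(\omega)\|_\infty\le2\|\nabla_bF(a,\omega,b)\|_1$.

Delete the lines of the block $b$. Passing from $b$ to $b^*$ leaves the substation's component unchanged. It shifts all voltages in each other component $D$ by a common amount, to values $z^*$ with $\sum_{k\in D}\phi_k(z_k^*)=0$. By monotonicity, the changes of the $\phi_k$ in $D$ all have the same sign. Therefore
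$$\sum_{k\in D}|\phi_k(z_k)-\phi_k(z_k^*)|=\Big|\sum_{k\in D}\phi_k(z_k)\Big|.$$
Each $\partial F/\partial w_f$ is the sum of $\phi_k$ over the buses below $f$. So the right side is at most the sum of $|\partial F/\partial w_f|$ over the deleted lines meeting $D$. Summing over $D$ proves the claim.

**Claim 2:** For $\lambda\ge0$, the sets $\{G_a\le\lambda\}$ and $\{G_{a'}\le\lambda\}$ are within Hausdorff distance $2\|a-a'\|_1$ in the sup norm.

Now keep only the lines of the block $a$. Given $a$, choosing $(\omega,b)$ amounts to choosing the voltage $\tau_D$ at the top bus of each component $D$ not containing the substation. Hence
$$F(a,\omega,b)-\min F(a,\cdot,\cdot)=\sum_D\Phi_{D,a}(\tau_D),$$
where each $\Phi_{D,a}$ is convex with minimum $0$. Let $\epsilon_D$ be the sum of $|a_f-a'_f|$ over the lines in $D$. Monotonicity gives
$$\Phi'_{D,a}(\tau-\epsilon_D)\le\Phi'_{D,a'}(\tau)\le\Phi'_{D,a}(\tau+\epsilon_D).$$
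Move $\tau_D$ toward the minimizer $\tau^*$ of $\Phi_{D,a'}$ by $\epsilon_D$, stopping if it arrives, and call the result $\tau'_D$. Then $\Phi_{D,a'}(\tau_D')\le\Phi_{D,a}(\tau_D)$. This is clear if $\tau'_D=\tau^*$. If $\tau_D>\tau^*+\epsilon_D$, then
$$\Phi_{D,a'}(\tau_D-\epsilon_D)\le\int_{\tau^*+\epsilon_D}^{\tau_D}\Phi'_{D,a}\le\Phi_{D,a}(\tau_D),$$
and the other case is symmetric.

In every component, including the substation's, voltages have changed by at most $2\epsilon_D$. A line of the block $\omega$ joins two different components, so its coordinate has changed by at most $2\|a-a'\|_1$. This proves the claim.

Apply Lemma 1 with $m=j-i$ in the coordinates $\xi_e=\sqrt{c_e}\,w_e$, $i<e\le j$, to the objective $G_{a(t)}$. By (2) and the claims, its hypotheses hold with
$$\dot\sigma=2\sqrt m\Big(\sqrt{c_{i+1}}\sum_{f\le i}|\dot w_f|+c_j^{-1/2}\sum_{f>j}c_f|\dot w_f|\Big).$$
For $a=0$, the point $\omega=0$ minimizes $G_a$. Since all $|w_f(0)|\le2$, Claim 2 gives $d_0\le4n\sqrt{mc_{i+1}}$. The lemma follows because $8n^{3/2}(Cm)^m\le B^m$. ∎

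**Lemma 3.** Let $\mu_1,\dots,\mu_n,\nu_0,\dots,\nu_{n-1}$ be real, and let $\nu_n=-\infty$. Suppose
$$\mu_e\le j-i+\max(\nu_i,\nu_j)\qquad(0\le i<e\le j\le n).\tag{4}$$
Then $\sum_{e=1}^n(\mu_e-\nu_{e-1})\le n+n\log n$.

*Proof.* Call $(i,j]$ a *block* if $\nu_l\ge\max(\nu_i,\nu_j)$ for all $i<l<j$. For a block, put $m=j-i$ and $M=\max_{i<e\le j}\mu_e$. We show by induction on $m$ that
$$\sum_{i<e\le j}\mu_e-\sum_{i<l<j}\nu_l\le M+m\log m.\tag{5}$$
This is clear for $m=1$. Otherwise, split at an interior $l$ with least $\nu_l$. Both parts are blocks. Label them so that their sizes satisfy $m_1\le m_2$, and let their maxima be $M_1,M_2$. By (4), $M_1-\nu_l\le m_1$. The left side of (5) is therefore at most
$$M_2+m_1+m_1\log m_1+m_2\log m_2\le M+m\log m,$$
since $2m_1\le m$.

Now partition $(0,n]$ into blocks by moving from each $i$ to the first $j>i$ with $\nu_j\le\nu_i$. On each block, (4) gives $M-\nu_i\le m$. By (5), that block contributes at most $m+m\log m$ to the sum in the lemma. ∎

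*Proof of Theorem 1.* If $d(v(0))=0$, the trajectory is constant. Otherwise define
$$V_e=\max\Big\{1,\ \max_f\ell_f\min(1,c_f/c_e)\Big\},\qquad Q_e=c_eV_e,$$
with $V_0=1$ and $Q_{n+1}=0$. Then $V_e\ge\ell_e$, the sequence $V$ is nondecreasing, and $Q$ is nonincreasing. For $i<e\le j$,
$$\sqrt{c_e}\,V_e\le B^{j-i}\max\{\sqrt{c_{i+1}}\,V_i,\ Q_{j+1}/\sqrt{c_j}\}.$$
To check this, consider the terms defining $V_e$. The constant $1$ and the terms with $f\le i$ are at most $V_i$. The terms with $f>j$ are at most $Q_{j+1}/c_e$. For $i<f\le j$, use Lemma 2 and $\sqrt{c_e}\min(1,c_f/c_e)\le\sqrt{c_f}$.

Squaring, and using $c_{i+1}V_i\le Q_{i+1}$ and $Q_{j+1}\le c_jV_j$, we obtain
$$V_eQ_e\le B^{2(j-i)}\max\{V_iQ_{i+1},\ V_jQ_{j+1}\}.$$
Apply Lemma 3 to $\mu_e=\log_{B^2}(V_eQ_e)$ and $\nu_i=\log_{B^2}(V_iQ_{i+1})$. The sum telescopes, giving $V_n\le B^{2n(1+\log n)}$. Hence
$$\int_0^T|\dot z_k|\,dt\le nV_n\le2^{Cn\log^2n}$$
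for every bus $k$. The bound is independent of $\eta$ and $T$, which proves the theorem. ∎

## Appendix-B: Proof of Theorem 2

On a line, $X_{ij}=\min(s_i,s_j)$ with $0<s_1<\dots<s_n$. Choose indices
$$b_0=1<b_1=2<\dots<b_{p+1}\le n,$$
with $b_{r+1}-b_r\ge2$ for $1\le r\le p$. Group $r\le p$ consists of buses $b_r,\dots,b_{r+1}-1$, and the remaining buses form group $p+1$.

Let $\theta_i=\bar v_i$ in even groups and $\theta_i=\underline v_i$ in odd groups. Start from $v(0)=\theta+\delta\mathbf e_1$, where $\mathbf e_i$ denotes a unit vector. For a bus in group $r$, call the half-line $(-1)^rz_i>0$ its *active side*.

*Step 1: An ideal sequence of stages.* First bus 1 moves $z$ along $X\mathbf e_1$ to $(0,-1,\dots,-1)$. Then groups $r=1,\dots,p$ respond in turn, each in decreasing order of bus index. With $a=b_{r-1}$, the stage of bus $j$ moves $z$ along $X(\mathbf e_j-\mathbf e_a)$ until $z_j=0$. Buses $1,\dots,a$ do not move during this stage.

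We claim that, before group $r$ responds, $(-1)^rz_i$ is a concave nondecreasing function of $s_i$ for $i\ge a$, vanishes at $a$, and equals a constant $H_r>0$ for $i\ge b_r$. This holds for $r=1$ with $H_1=1$.

For the induction, take $r$ even; the odd case is symmetric. The stage of $j$ subtracts $z_j\rho_j$, where
$$\rho_j(i)=\frac{\min(s_i,s_j)-\min(s_i,s_a)}{s_j-s_a}.$$
Let $z^0$ be the state before the group responds. After the stage of $j$, the total amount subtracted is affine in $s_i$ for $a\le i\le j$, so
$$z_i=z_i^0-H_r\frac{s_i-s_a}{s_j-s_a}\ge0\qquad(a\le i\le j).$$
The inequality follows from concavity. In particular, if $j>b_r$, the next bus starts its stage at $H_r(s_j-s_{j-1})/(s_j-s_a)>0$.

When the group has finished, $-z_i$ for $i\ge b_r$ equals $-H_r$ plus a positive combination of the $\rho_j(i)$. It is thus concave and nondecreasing, and it vanishes at $b_r$. This proves the claim, with
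$$H_{r+1}=H_r\sum_{j=b_r+1}^{b_{r+1}-1}\frac{s_j-s_{j-1}}{s_j-s_{b_{r-1}}}.\tag{6}$$

Moreover, no bus re-enters its active side after its own stage. During these stages, the finished buses of group $r$ only move down, group $r-1$ stays nonnegative, and earlier groups do not move.

*Step 2: Realization by a fixed policy.* Number the stages $1,\dots,N$. Give the bus of stage $m$ the gain $\epsilon^m$ on its active side, and set all other gains to $\epsilon^{N+1}$. Let $\chi_i(z_i)$ equal $-\psi_i(\theta_i+\delta z_i)/\delta$ on the active side and $0$ elsewhere. It is nondecreasing. By Proposition 1, $z$ is bounded uniformly in $\epsilon$.

Let $z^{(m)}$ be the ideal state after stage $m$. We show by induction that $z(t_m)\to z^{(m)}$ as $\epsilon\to0$, for suitable times $t_m(\epsilon)$, with $t_0=0$. Let $j$ be the bus of stage $m$, and measure time from $t_{m-1}$ in units of $\epsilon^{-m}$. Then
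$$X^{-1}\dot z=-\sum_{i\text{ earlier}}\gamma_i\chi_i(z_i)\mathbf e_i-\chi_j(z_j)\mathbf e_j+O(\epsilon),\qquad\gamma_i\ge1/\epsilon .$$
Compare this with
$$X^{-1}\dot y=-\chi_j(y_j)(\mathbf e_j-\mathbf e_a),\qquad y(0)=z^{(m-1)},$$
omitting all terms involving $a$ when $m=1$. The curve $y$ follows the ideal stage and tends to $z^{(m)}$. By Step 1, $y_a=0$ and $\chi_i(y_i)=0$ for all earlier buses. Monotonicity therefore gives
$$\tfrac12\tfrac{d}{dt}\|z-y\|_E^2\le-\epsilon^{-1}z_a\chi_a(z_a)-z_a\chi_j(y_j)+O(\epsilon).$$

Again take $r$ even, so $0\le\chi_j(y_j)\le M$ for some $M$. Fix $\eta>0$. If $z_a\ge-\eta$, the right side is at most $M\eta+O(\epsilon)$. If $z_a<-\eta$, it is at most $O(\epsilon)$ once $|\chi_a(-\eta)|\ge\epsilon M$. Hence $z\to y$ uniformly on bounded intervals of rescaled time. Letting the interval grow slowly enough defines $t_m$.

At time $t_N$, the violation at bus $n$ tends to $\delta H_{p+1}$. If all bands have width at least $\kappa\delta$, no bus crosses the opposite edge of its band. The gain on that side is then irrelevant, and we may take $k_i^+=k_i^-$.

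*Step 3: Choice of groups.* For (a), take $s_i=R^i$ and $p=\lfloor(n-2)/5\rfloor$, with five buses in each of groups $1,\dots,p$. Each of the four terms in (6) is at least $1-1/R$. Thus $H_{p+1}\ge(4-4/R)^p$, which exceeds $A$ for large $R$.

For (b), $s_i$ is proportional to $i$. Take the largest $p$ with $2\cdot8^p\le n$, and give group $r\le p$ exactly $8^r$ buses. Then $b_{p+1}\le n$. With $q=8^{r-1}$, the sum in (6) is
$$\sum_{l=q+1}^{9q-1}\frac1l\ge\ln\frac{9q}{q+1}.$$
This exceeds $1$ for $r=1$ and $2$ for $r\ge2$. Since $n<16\cdot 8^p$, we get $H_{p+1}\ge2^{p-1}>n^{1/3}/6$. ∎

## Appendix-C: Proof of Theorem 3

Let $K=\operatorname{diag}(k_i)$. The worst amplification over initial states is $\sup_t\|e^{-tXK}\|_\infty$. Put $M=(XK)^{-1}=K^{-1}X^{-1}$ and $P(\zeta)=e^{-\zeta M}$. The matrix $M$ has nonpositive off-diagonal entries and nonnegative row sums. So for $\tau\ge0$, the matrix $P(\tau)$ is nonnegative with row sums at most $1$.

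*Step 1: Bounds in a sector.* Suppose the path from $i$ to $j\neq i$ avoids the substation; otherwise $P_{ij}=0$. Let $i'$ be the next bus on this path, and let $S$ be the set of nonroot buses on $i$'s side of the line $(i,i')$. Variation of constants gives
$$P_{ij}=f*P_{i'j},\qquad f(\tau)=|M_{ii'}|\,(e^{-\tau M_{SS}})_{ii}.$$
Principal submatrices of $M$ are diagonally similar to symmetric positive definite matrices. Thus $f$ and $P_{jj}$ are nonnegative combinations of decaying exponentials. Any such function satisfies $|f(\zeta)|\le f(\operatorname{Re}\zeta)$.

If the path has $l\le2h$ lines, $P_{ij}$ is a convolution of $l+1$ such functions $f_0,\dots,f_l$. By analytic continuation,
$$P_{ij}(\zeta)=\zeta^l\int_{u_k\ge0,\ \sum u_k=1}\prod_{k=0}^lf_k(\zeta u_k)\,du_1\cdots du_l .$$
For $\operatorname{Re}\zeta>0$, this gives $|P_{ij}(\zeta)|\le(|\zeta|/\operatorname{Re}\zeta)^lP_{ij}(\operatorname{Re}\zeta)$, and hence
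$$\|P(\zeta)\|_\infty\le(\cos\arg\zeta)^{-2h}.$$

Also, $M$ is positive and self-adjoint for the energy inner product. The norm comparison in Proposition 1 gives $\|P(\zeta)\|_\infty\le\kappa$ for $\operatorname{Re}\zeta\ge0$. The three-lines theorem in the variable $\ln\zeta$ then gives
$$\|P(\zeta)\|_\infty\le\kappa^{2|\arg\zeta|/\pi}.$$
Set $\beta=\frac12\max\{h^{-1/2},1/\log\kappa\}$, which is at most $1/2$ because $\kappa\ge2$. Since $\cos x\ge e^{-x^2}$ on $[0,1]$, the two bounds imply $\|P(\zeta)\|_\infty\le e^2$ for $|\arg\zeta|\le2\beta$.

*Step 2: Inversion.* Applying the Bessel identity $\int_0^\infty J_1(r)e^{-sr^2}dr=1-e^{-1/(4s)}$, $s>0$, to each eigenvalue gives, for $t>0$,
$$e^{-tXK}=I-\int_0^\infty J_1(r)\,P\big(r^2/(4t)\big)\,dr .$$
The integral over $[0,1]$ has norm at most $1$. On $[1,\infty)$, write $J_1$ as the real part of the Hankel function $H_1^{(1)}$, and rotate the contour to $r=1+ue^{\mathrm i\beta}$, $u\ge0$. We use the standard estimate
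$$|H_1^{(1)}(r)|\le C|r|^{-1/2}e^{-\operatorname{Im}r}\qquad(|r|\ge1,\ 0\le\arg r\le\pi/4).$$
Gaussian decay of $P(r^2/(4t))$ justifies the rotation. Therefore
$$\|e^{-tXK}\|_\infty\le2+C\int_0^\infty u^{-1/2}e^{-u\sin\beta}du\le C\beta^{-1/2},$$
which is the stated upper bound.

*Step 3: Sharpness.* Take a line of $h$ buses with $s_i=R^i$ and $k_i=1/s_i$. As $R\to\infty$, $XK$ tends to the lower triangular all-ones matrix. Hence the last row of $e^{-XK}$, read backward, tends to the first $h$ Taylor coefficients of
$$e^{-1/(1-\zeta)}=e^{-1}\sum_{j\ge0}L_j^{(-1)}(1)\,\zeta^j,$$
where $L_j^{(-1)}$ are Laguerre polynomials. Fejér's formula [14, Theorem 8.22.1] gives
$$L_j^{(-1)}(1)=\sqrt{e/\pi}\;j^{-3/4}\cos(2\sqrt j+\pi/4)+O(j^{-5/4}).$$
For large $h$, the cosine has modulus at least $1/2$ for a fixed positive fraction of the indices in $[h/2,h)$. The absolute row sum is therefore at least $h^{1/4}/C$. Small $h$ is covered because amplification is always at least $1$. ∎

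## Appendix-D: Proof of Theorem 4

*Step 1: Available moves.* Connect bus 1, the *hub*, to the substation by a line of weight $c_0$. All other buses lie below the hub. Put $y_i=z_i-z_1$, so that
$$\|z\|_E^2=c_0z_1^2+\|y\|^2,$$
where $\|y\|^2$ is the sum of $c_ew_e^2$ over the other lines.

If $K\succeq0$ is diagonal with support $S$, then $e^{-tXK}$ tends, as $t\to\infty$, to the energy-orthogonal projection onto $\{z_S=0\}$. By continuity, linear policies with positive gains approximate this projection arbitrarily well.

For $S=\{i,j\}$, the projection minimizes $c_0(z_1'-z_1)^2+\|y'-y\|^2$ subject to $y'_i=y'_j=-z'_1$. As $c_0\to0$ it converges to a linear map that projects $y$ orthogonally onto $\{y_i=y_j\}$. Cyclic products of orthogonal projections converge to the projection onto the intersection, so several such equalities can be imposed at once. We call this a *move*. A move leaves uninvolved branches of the hub unchanged.

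Finally, $S=\{1\}$ sets $z=y$. It therefore suffices to find finitely many moves taking a state with $z_1=0$ and $\|y\|_\infty=1$ to one with $\|y\|_\infty>A$. Given these, we truncate the cyclic products, choose $c_0$ small, and then choose positive gains and finite durations.

*Step 2: Pumps.* For a leaf $a$ attached to the hub, write $c_a$ for the weight of its line. A *pump* is a collection of branches of the hub. It is *empty* if $y=0$ on it.

A pump has *gain* $G>0$ if there are $\eta,D,c^*>0$ with the following property. Let $a,b$ be two other leaves of the hub with $c_a,c_b\ge c^*$. Suppose the pump is empty, $y_a=V>0$, and $0\le y_b\le GV$. Then some finite sequence of moves, called a *stroke*,

- raises $y_b$ by at least $\eta V/c_b$,
- changes $y_a$ by at most $DV/c_a$, and
- leaves the pump empty and all other coordinates of $y$ unchanged.

**Charging.** Fix $0<\gamma<1$ and $c_b\ge c^*$, and put $N=\lceil Gc_b/\eta\rceil$. Start from $y_a=V$ and $y_b=0$, and repeat strokes while $y_b<\gamma GV$. For all sufficiently large $c_a$, we have $\gamma V\le y_a\le2V$ after each of the first $N$ strokes. Each stroke is thus allowed and raises $y_b$ by at least $\eta\gamma V/c_b$. Within $N$ strokes we reach $y_b\ge\gamma GV$, and $y_a$ has changed by at most $2NDV/c_a$.

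*Step 3: A pump with two buses has every gain $G<2$.* Take a branch hub–$j$–$k$ with both weights equal to $1$, and put $r=c_a/(c_a+1)$. Make four moves.

1. Impose $y_j=0$ and $y_k=y_a$. Then $y_k=y_a=rV$.
2. Impose $y_j=y_a$. Both become $r^2V$, and $y_k=(r+r^2)V$.
3. Impose $y_k=y_b$. This raises $y_b$ by $((r+r^2)V-y_b)/(2c_b+1)$.
4. Impose $y_j=y_k=0$.

For large $c^*$, this is a stroke with $\eta=(2-G)/6$ and $D=2$.

*Step 4: One more bus nearly squares the gain.* Given a pump of gain $G$, add to it a leaf $m$ with $c_m=c^*$. Suppose $y_a=V$ and $0\le y_b\le\gamma G^2V$. Use the old pump to charge $m$ from $a$ until $y_m\ge\gamma GV$. Now $y_b\le Gy_m$, so the old pump can make a stroke from $m$ to $b$. This raises $y_b$ by at least $\eta\gamma GV/c_b$. Finally impose $y_m=0$.

For a sufficiently large new threshold $c^*$, this sequence is a stroke of the enlarged pump. That pump therefore has gain $\gamma G^2$.

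By induction, every gain below $2^{2^p}$ is achieved by a pump with $p+2$ buses. Together with the hub and two leaves $a,b$, this gives $n=p+5$ buses and depth three. Start with $y_a=1$ and all other coordinates zero. Charging $b$, with $\gamma$ close enough to $1$, gives $y_b>A$. ∎
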